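\documentclass[10pt]{amsart}
\usepackage[a4paper,total={14.5cm,24cm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\KR}{\mathcal{KR}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\ev}{\mathsf e}
\newcommand{\one}{\mathbf 1}

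\begin{document}

\title[A Knothe--Rosenblatt distance for semimartingales]{A Knothe--Rosenblatt distance for semimartingales and the adapted Wasserstein topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Beiglb\"ock, Pammer and Posch proved that, for processes with finitely many time steps, the cost of the Knothe--Rosenblatt coupling and the adapted Wasserstein distance define the same topology. We extend this theorem to semimartingales in continuous time, with jumps and with path-dependent coefficients that are only measurable. It holds at a law $\mu$ if and only if the Knothe--Rosenblatt distance from $\mu$ to itself is zero, a condition which is automatic in discrete time.

We also describe this topology without couplings: it is weak convergence of the paths together with their coefficients. In the quadratic case it reduces to convergence of the finite-dimensional distributions and of one explicit number.

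\medskip
\noindent\emph{keywords: Knothe--Rosenblatt coupling, synchronous coupling, adapted Wasserstein distance, semimartingale characteristics}
\end{abstract}

\maketitle

\section{Introduction}

Throughout, processes are real-valued, c\`adl\`ag, indexed by $[0,1]$ and start in $0$. Their path space is $D$, and $\F^X$ is the usual augmentation of the filtration generated by $X$. Times $0<t_1<\dots<t_N\le1$ are given, where $N=0$ is allowed. For a semimartingale $X$ we put
\[
X^\circ:=X-\sum_{k=1}^N\Delta X_{t_k}\one_{[t_k,1]},\qquad |X|_*:=\sup_t|X_t|+[X]_1^{1/2}.
\]
For $p\in[1,\infty)$, $\|\xi\|_p$ is the $L_p$-norm of a random variable $\xi$, and $\|\xi\|_0:=\E[|\xi|\wedge1]$. We use the truncations $h_R(x):=(-R)\vee x\wedge R$ and $h:=h_1$.

By \cite[Theorem 1.4]{BPP}, the Knothe--Rosenblatt distance and the adapted Wasserstein distance induce the same topology on $\cP_p(\R^N)$ for $p\in\{0\}\cup[1,\infty)$. This is the case $X^\circ=0$ of Theorem \ref{thm:main} below.

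\subsection{Quantile processes in continuous time}

Let $\cI$ be the set of laws on $D$ under which the canonical process $X$ is an $\F^X$-semimartingale and the characteristics of $X^\circ$ relative to $h$ have the form
\[
\Big(B_t,\ \int_0^t\sigma_s^2\,ds,\ F_t(dx)\,dt\Big),\qquad\sigma\ge0.
\]
The drift $B$ is continuous and of finite variation, but may be singular. No condition is imposed on the kernels $K_k:=\mathrm{Law}(\Delta X_{t_k}\mid\mathcal F^X_{t_k-})$.

We write $q^K$ for the quantile function of $K\in\cP(\R)$. For L\'evy measures we replace the uniform distribution by $\kappa(dz):=z^{-2}dz$ on $(-1,1)\setminus\{0\}$ and set
\[
q^F(z):=\inf\{x\ge0:F((x,\infty))\le\kappa((z,1))\}\quad\text{for }z>0,
\]
and symmetrically for $z<0$. Then $q^F$ is increasing, $q^F(0\pm)=0$, and $q^F_\#\kappa=F$ on $\R\setminus\{0\}$. With $q_t:=q^{F_t}$, the \emph{coefficients} of $\mu\in\cI$ are the predictable path functionals
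\[
\theta^\mu:=(B,\sigma,q,K_1,\dots,K_N)\colon D\to\Theta:=C[0,1]\times L_2[0,1]\times\cJ\times\cP(\R)^N.
\]
Here $m:=dt\otimes\kappa$, and $\cJ$ is the space of functions $g$ with $h(g)\in L_2(m)$, metrized by $d(g,g'):=\|h(g-g')\|_{L_2(m)}$. The factor $\cP(\R)$ carries the weak topology, so $\Theta$ is Polish.

The role of Lebesgue measure on $(0,1)^N$ is taken by the law $\Lambda$ of the \emph{noise}
\[
L:=W+z*\tilde\eta+\sum_kU_k\one_{[t_k,1]}.
\]
Here $W$ is a Brownian motion, $\eta$ a Poisson random measure with intensity $m$, and the $U_k$ are uniform on $(0,1)$, all independent. We write $\tilde\eta:=\eta-m$, and $*$ denotes integration against a random measure. Note that $L$ determines $(W,\eta,U)$.

An \emph{$L$-basis} is a filtered probability space, with filtration $\G$ satisfying the usual conditions, together with an adapted process $L\sim\Lambda$ whose increments after $t$ are independent of $\mathcal G_t$. We call a $\Theta$-valued random variable $\theta$ \emph{predictable} if $B$ is adapted and of finite variation, $\sigma$ and $q$ are predictable, and $K_k$ is $\mathcal G_{t_k-}$-measurable. For such $\theta$ let
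\[
\Sigma(\theta):=B+\sigma\cdot W+h(q)*\tilde\eta+(q-h(q))*\eta+\sum_kq^{K_k}(U_k)\one_{[t_k,1]}.
\]

\begin{definition}
A \emph{realization} of $\mu\in\cI$ is an adapted process $X\sim\mu$ on an $L$-basis with $X=\Sigma(\theta^\mu(X))$. We denote by $\cQ$ the set of $\mu\in\cI$ for which any two realizations on a common $L$-basis coincide.
\end{definition}

\begin{lemma}\label{lem:Q}
Every $\mu\in\cI$ has a realization. For $\mu\in\cQ$ there is a Borel map $Q^\mu\colon D\to D$, the \emph{quantile process}, such that on every $L$-basis $Q^\mu(L)$ is the unique realization of $\mu$.
\end{lemma}

Identify $x\in\R^N$ with the path $\sum_kx_k\one_{[t_k,1]}$. For $\mu\in\cP(\R^N)$ the equation for a realization becomes the recursion $x_k=q^{K_k(x_1,\dots,x_{k-1})}(U_k)$. Hence $\cP(\R^N)\subseteq\cQ$, and $Q^\mu$ is the quantile process of \cite{BPP}.

More generally, $\cQ$ contains the law of the solution of every pathwise unique equation $X=\Sigma(\theta(X))$ with $\sigma\ge0$ and $q$ increasing in $z$. This covers L\'evy processes, path-dependent Lipschitz equations, reflected Brownian motion, the H\"older volatilities of \cite{YW} and the bounded measurable drifts of \cite{Zv}.

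\subsection{Knothe--Rosenblatt distance and adapted Wasserstein topology}

Let $\cI_p$ be the set of $\mu\in\cI$ under which $\|\,|X|_*\|_p<\infty$, and $\cQ_p:=\cQ\cap\cI_p$. A coupling $(X,Y)$ is \emph{bicausal} if all $\F^X$-martingales and all $\F^Y$-martingales are $\F^{X,Y}$-martingales.

\begin{definition}
A \emph{Knothe--Rosenblatt coupling} of $\mu,\nu\in\cI_p$ is a pair $(X,Y)$ of realizations of $\mu$ and $\nu$ on a common $L$-basis. We set
\begin{align*}
\KR_p(\mu,\nu)&:=\sup\{\|\,|X-Y|_*\|_p:(X,Y)\text{ Knothe--Rosenblatt coupling of }\mu,\nu\},\\
\AW_p(\mu,\nu)&:=\inf\{\|\,|X-Y|_*\|_p:(X,Y)\text{ bicausal coupling of }\mu,\nu\}.
\end{align*}
\end{definition}

Thus $\mu\in\cQ$ if and only if $\KR_p(\mu,\mu)=0$. On $\cQ_p$ the coupling is unique in law, and
\[
\KR_p(\mu,\nu)=\|\,|Q^\mu(L)-Q^\nu(L)|_*\|_p
\]
is a metric. We record finite-dimensional distributions by the map $\ev\colon D\to\R^{\mathbb N}$ which lists the values of a path at rational times and its jumps at $t_1,\dots,t_N$.

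\begin{theorem}\label{thm:main}
Let $p\in\{0\}\cup[1,\infty)$, $\mu\in\cQ_p$ and $\mu_n\in\cI_p$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\KR_p(\mu_n,\mu)\to0$;
\item $\AW_p(\mu_n,\mu)\to0$;
\item $(\ev,\theta^{\mu_n})_\#\mu_n\to(\ev,\theta^\mu)_\#\mu$ weakly and, if $p\ge1$, $\E_{\mu_n}|X|_*^p\to\E_\mu|X|_*^p$.
\end{enumerate}
In particular, $\KR_p$ metrizes the adapted Wasserstein topology on $\cQ_p$.
\end{theorem}

If $\mu\notin\cQ$, the constant sequence satisfies (ii) but not (i). The theorem says that this obvious obstruction is the only one. No continuity, boundedness, ellipticity or Markov property is required of $\mu$ or of the $\mu_n$. The theorem also provides a Skorokhod representation: laws in $\cQ_p$ converge in $\AW_p$ exactly when their quantile processes converge on the fixed space $(D,\Lambda)$.

On $\R^N$ the functional $|\cdot|_*$ is a norm and bicausality has its usual meaning. Both distances are therefore equivalent to those of \cite{BPP}, and we recover \cite[Theorem 1.4]{BPP} for every $p$. Our proof does not use that result.

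\subsection{The distance to the noise}

In the quadratic case the coefficients in (iii) can be replaced by one number. If $X^\circ=\int_0^\cdot a_t\,dt+M$ for a square integrable martingale $M$, let
\[
\|X\|_\cH^2:=\E\int_0^1a_t^2\,dt+\E[X]_1,
\]
and let $\|X\|_\cH:=\infty$ otherwise. Using this norm in place of $\|\,|\cdot|_*\|_p$ we obtain $\cI_\cH$, $\cQ_\cH$, $\KR_\cH$ and $\AW_\cH$. On $\cP_2(\R^N)$ these are exactly the quadratic distances of \cite{BPP}. On martingale laws they are equivalent to $\KR_2$ and $\AW_2$, by Doob's inequality. For $\mu\in\cI_\cH$ put
\[
\cE(\mu):=\E_\mu\Big[\int_0^1\big(a_t^2+(\sigma_t-1)^2\big)dt+\int(q_t(z)-z)^2\,dm+\sum_k\int_0^1(q^{K_k}(u)-u)^2\,du\Big].
\]

\begin{theorem}\label{thm:scalar}
We have $\cE=\AW_\cH^2(\,\cdot\,,\Lambda)$ on $\cI_\cH$. For $\mu\in\cQ_\cH$ and $\mu_n\in\cI_\cH$ the following are equivalent:
\begin{enumerate}[label=(\roman*)]
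\item $\KR_\cH(\mu_n,\mu)\to0$;
\item $\AW_\cH(\mu_n,\mu)\to0$;
\item $\ev_\#\mu_n\to\ev_\#\mu$ weakly and $\limsup_n\cE(\mu_n)\le\cE(\mu)$.
\end{enumerate}
\end{theorem}

Wasserstein convergence is weak convergence plus convergence of the distance to a Dirac measure. Theorem \ref{thm:scalar} is the adapted counterpart, with the noise as reference point.

It adds to \cite[Theorem 1.4]{BPP} already on $\cP_2(\R^N)$: quantile processes converge in $L_2$ as soon as the laws converge weakly and their quadratic adapted distances to the uniform distribution on $(0,1)^N$ tend to that of the limit. For continuous square integrable martingales it says that convergence in $\AW_2$ to a law in $\cQ$ amounts to convergence of the finite-dimensional distributions, of $\E X_1^2$ and of $\E\int_0^1\sigma_t\,dt$.

\subsection{Other costs}

Two further costs are common in continuous time: the uniform distance and the semimartingale cost of \cite{BBBEa}.

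\begin{corollary}\label{cor:costs}
Statements (i) and (ii) of Theorem \ref{thm:main} remain equivalent if, in both distances and in the moment condition, $|X-Y|_*$ is replaced by
\begin{enumerate}[label=(\alph*)]
\item $\sup_t|X_t-Y_t|$, provided that the total variations of the drifts of the $\mu_n$ are bounded in probability;
\item $[X-Y]_1^{1/2}+\int_0^1|\dot B^\mu_t(X)-\dot B^\nu_t(Y)|\,dt$, provided that all laws involved have continuous paths and absolutely continuous drifts.
\end{enumerate}
\end{corollary}

The proviso in (a) cannot be dropped (Example \ref{ex:bracket}). Nor is the restriction to $\cQ$ caused only by the supremum in the definition of $\KR_p$: there is a law $\mu$ such that no metric on $\cQ_p\cup\{\mu\}$ which extends $\KR_p$ induces the adapted Wasserstein topology (Example \ref{ex:extension}).

\begin{remark}
In discrete time $\AW_0$ induces the adapted weak topology \cite{BBBEb}. In continuous time, distances defined by exactly bicausal couplings give a strictly finer topology than the adapted weak topology studied in \cite{BBPSZ}. Our results concern the finer one.
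\end{remark}

\subsection{Literature}

The closest result in continuous time is due to Backhoff-Veraguas, K\"allblad and Robinson \cite[Theorem 1.5]{BKR}, extending work of Bion-Nadal and Talay \cite{BT}. They interpret the synchronous coupling as a Knothe--Rosenblatt coupling. They show that its cost induces the adapted Wasserstein topology on the laws of time-homogeneous diffusions whose coefficients satisfy common Lipschitz and growth bounds. That class is compact, and on it both topologies equal the weak topology. For the uniform cost, the equality of the synchronous and the adapted topology on that class is a special case of Corollary \ref{cor:costs}(a). On $\cQ$ the weak topology is strictly coarser (Example \ref{ex:weak}).

Bicausal couplings of stochastic differential equations and the optimality of the synchronous coupling are studied in \cite{BKR,CL,HR,JL}. For transport inequalities see \cite{BL}, and for optimal couplings of L\'evy processes see \cite{KL,LO}. In discrete time, Beiglb\"ock, Pfl\"ugl and Schrott \cite{BPS} extend the Skorokhod representation of \cite{BPP} in another direction, to filtered processes with Polish state spaces. Condition (iii) of Theorem \ref{thm:main} is modelled on the discrete-time descriptions of the adapted weak topology by conditional laws, see \cite{BBBEb,Pa}.

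Several of our tools are classical. Lemma \ref{lem:rep} is a form of the representation theorems in \cite[Section II.7]{IW}, Lemma \ref{lem:closed} is a limit theorem of the type in \cite{KP}, and Lemma \ref{lem:glue} is the gluing argument of Yamada and Watanabe \cite{YW}. The use of pathwise uniqueness to turn weak limits into limits in probability goes back to \cite{KN,GK}. The formula for $\AW_\cH(\,\cdot\,,\Lambda)$ has predecessors in \cite{BBLZ} for discrete time and in \cite{La,Fo} for Wiener space. To our knowledge the equivalences in Theorems \ref{thm:main} and \ref{thm:scalar} are new, apart from the cases just described.

\subsection{Organisation of the paper}

Section \ref{sec:prep} treats the map $\Sigma$ and constructs quantile processes. Theorem \ref{thm:main} is proved in Section \ref{sec:main} and Theorem \ref{thm:scalar} in Section \ref{sec:scalar}. Section \ref{sec:costs} contains the proof of Corollary \ref{cor:costs} and the examples. The appendix covers continuous processes in $\R^d$.

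\section{Preparations}\label{sec:prep}

\subsection{Setting and notation}

We follow \cite{JS} for stochastic calculus. The members of a sequence may live on different bases. The noise is always called $L$, and $d$ denotes a compatible metric on the space at hand.

A filtration $\F\subseteq\G$ is \emph{immersed} in $\G$ if its martingales are $\G$-martingales. Equivalently, $\mathcal F_1$ and $\mathcal G_t$ are conditionally independent given $\mathcal F_t$, for all $t$. Immersion is transitive and passes to intermediate filtrations. It preserves characteristics. It also preserves the kernels $K_k$, since $(\phi(\Delta X_{t_k})-\int\phi\,dK_k)\one_{[t_k,1]}$ is a martingale for bounded $\phi$. A basis with an adapted $L\sim\Lambda$ is an $L$-basis if and only if $\F^L$ is immersed in it.

Let $M$ be a locally square integrable martingale and $A$ a locally integrable increasing process with compensator $\hat A$. Lenglart's inequalities \cite[Lemma I.3.30]{JS} give, for $\varepsilon,\delta>0$,
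\begin{align}
\PP(|M|_*>2\varepsilon)&\le2\delta/\varepsilon^2+2\PP(\langle M\rangle_1\ge\delta),\label{eq:L1}\\
\PP(A_1\ge\varepsilon)&\le\delta/\varepsilon+\PP(\hat A_1\ge\delta),\label{eq:L2}\\
\PP(\hat A_1\ge\varepsilon)&\le(\delta+\E\sup\nolimits_t\Delta A_t)/\varepsilon+\PP(A_1\ge\delta).\label{eq:L3}
\end{align}

The map $\ev$ is Borel and injective, hence a Borel isomorphism onto a Borel set. A random variable with law $\ev_\#\mu$ is therefore of the form $\ev(X)$ with $X\sim\mu$.

\begin{lemma}\label{lem:weak}
Let $(\xi^n,L)\to(\xi,L)$ in law, where $\xi^n,\xi$ take values in a Polish space.
\begin{enumerate}[label=(\alph*)]
\item For every Borel map $g$ into a Polish space, $(\xi^n,g(L))\to(\xi,g(L))$ in law. If $\xi=g(L)$, then $d(\xi^n,g(L))\to0$ in probability.
\item Suppose that $\xi^n$ and $\xi$ list the values at rational times of vector-valued c\`adl\`ag processes $Z^n$ and $Z$, and that $Z^n$ is adapted on an $L$-basis. Then $\F^{Z,L}$ defines an $L$-basis.
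\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lusin's theorem, $g$ is continuous on a closed set $C$ with $\Lambda(C)>1-\varepsilon$. For bounded continuous $\Phi$, the restriction of $\Phi(x,g(l))$ to $\{l\in C\}$ has a continuous extension with the same bound. Since $L$ has the same law for all $n$, the first claim follows. The second is a consequence of the first.

(b) For rational $t$, the process $(L_u-L_t)_{u\ge t}$ is independent of $(Z^n_s,L_s)_{s\in\mathbb Q,\,s\le t}$. By (a) this persists in the limit. Hence it is independent of $\mathcal F^{Z,L}_r$ for all $r<t$, and we let $t\downarrow r$.
\end{proof}

\begin{lemma}\label{lem:J}
Let $R\ge1$.
\begin{enumerate}[label=(\alph*)]
\item The map $g\mapsto h_R(g)$ is Lipschitz from $\cJ$ to $L_2(m)$.
\item If $\phi$ is continuous and vanishes near $0$, and $g_n\to g$ in $\cJ$, then $\int|\phi(g_n)-\phi(g)|\wedge1\,dm\to0$.
\item As $R\to\infty$, $m(|g|>R)\to0$ uniformly on compact subsets of $\cJ$.
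\item Let $G$ be a measure on $\R^2\setminus\{0\}$ whose marginals agree on $\R\setminus\{0\}$ with L\'evy measures $F$ and $F'$. Then
\[
\int\big(h_R(q^F)-h_R(q^{F'})\big)^2d\kappa\le\int(h_R(x)-h_R(y))^2\,G(dx,dy).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|h_R(x)-h_R(y)|\le2R|h(x-y)|$.

For (b), let $\phi=0$ on $[-2\varepsilon,2\varepsilon]$. On the set $\{|g|>\varepsilon\}$, which has finite measure, use bounded convergence. Off this set the integrand is at most $\one_{\{|g_n-g|>\varepsilon\}}$.

For (c), apply $m(|g|>R)\le m(|g'|>R-1)+d(g,g')^2$ with $g'$ in a finite net.

In (d) the pure squares have the same finite integrals on both sides, so we compare the mixed terms. For $r,s>0$ the sets $\{q^F>r\}$ and $\{q^{F'}>s\}$ are nested. Therefore
\begin{align*}
\int h_R(x)^+h_R(y)^+\,dG&=\int_0^R\!\!\int_0^RG(x>r,\,y>s)\,dr\,ds\\
&\le\int_0^R\!\!\int_0^RF((r,\infty))\wedge F'((s,\infty))\,dr\,ds=\int_{(0,1)}h_R(q^F)h_R(q^{F'})\,d\kappa.
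\end{align*}
Add the corresponding bound for the negative parts and use $uv\le u^+v^++u^-v^-$.
\end{proof}

\subsection{The map $\Sigma$}

\begin{lemma}\label{lem:cont}
For each $n$ let $\theta^n,\bar\theta^n$ be predictable on a common $L$-basis, and let the law of $\bar\theta^n$ not depend on $n$. If $d(\theta^n,\bar\theta^n)\to0$ in probability, then $|\Sigma(\theta^n)-\Sigma(\bar\theta^n)|_*\to0$ in probability.
\end{lemma}

\begin{proof}
The laws of $(\theta^n,\bar\theta^n)$ converge to a law on the diagonal. Hence every continuous function of this pair which vanishes on the diagonal tends to $0$ in probability. We go through the five terms of $\Sigma$.

The difference of the drifts tends to $0$ uniformly and has no quadratic variation. The two martingale terms are controlled by \eqref{eq:L1} and Lemma \ref{lem:J}(a).

Put $\phi(x):=x-h(x)$. By Lemma \ref{lem:J}(b) and \eqref{eq:L2}, $(|\phi(q^n)-\phi(\bar q^n)|\wedge1)*\eta_1\to0$. When this sum is less than $1$ the truncation is inactive. So the total variation of the difference of the fourth terms tends to $0$.

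Finally, $\int_0^1|q^K-q^{K'}|\wedge1\,du$ is continuous in $(K,K')$, and $U_k$ is independent of $(K^n_k,\bar K^n_k)$. This settles the last term.
\end{proof}

\begin{lemma}\label{lem:closed}
Let $\theta^n,\theta$ be predictable on $L$-bases, let $X^n=\Sigma(\theta^n)$, and let $X$ be a process on the basis of $\theta$. If $(\ev(X^n),\theta^n,L)\to(\ev(X),\theta,L)$ in law, then $X=\Sigma(\theta)$.
\end{lemma}

\begin{proof}
Let $H=\R$ or $H=L_2(\kappa)$, with a fixed orthonormal basis. For $g\in L_2([0,1];H)$ let $P_jg$ vanish on $[0,2^{-j}]$. On each later interval $(i2^{-j},(i+1)2^{-j}]$ let it be the mean of $g$ over the preceding interval, projected onto the span of the first $j$ basis vectors. The $P_j$ preserve predictability. They are contractions which converge strongly to the identity, hence uniformly on compact sets. Put
\[
\Sigma^{R,j}(\theta):=B+(P_j\sigma)\cdot W+(P_jh_R(q))*\tilde\eta+(h_R(q)-h(q))*m+\sum_kq^{K_k}(U_k)\one_{[t_k,1]}.
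\]
Then
\[
\Sigma(\theta)-\Sigma^{R,j}(\theta)=(\sigma-P_j\sigma)\cdot W+(h_R(q)-P_jh_R(q))*\tilde\eta+(q-h_R(q))*\eta.
\]

Let $\varepsilon>0$. The laws of $\theta,\theta^1,\theta^2,\dots$ are tight. By Lemma \ref{lem:J}(c) and \eqref{eq:L2} we can choose $R$ such that, for each of them, the last term vanishes with probability at least $1-\varepsilon$. By Lemma \ref{lem:J}(a) and \eqref{eq:L1} we can then choose $j$ such that, for each of them,
\[
\PP\big(\sup\nolimits_t|\Sigma_t-\Sigma_t^{R,j}|>\varepsilon\big)\le2\varepsilon.
\]

Fix a rational $t$. The two stochastic integrals in $\Sigma^{R,j}_t(\theta)$ are finite sums of products of a continuous function of $\theta$ and a Borel function of $L$. The $m$-integral is continuous in $\theta$ by Lemma \ref{lem:J}(b). The map $(K,u)\mapsto q^K(u)$ is continuous wherever $q^K$ is continuous at $u$. This holds almost surely at $(K_k,U_k)$, by independence.

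Lemma \ref{lem:weak}(a) and the continuous mapping theorem now give $X^n_t-\Sigma_t^{R,j}(\theta^n)\to X_t-\Sigma_t^{R,j}(\theta)$ in law. Hence $\PP(|X_t-\Sigma_t(\theta)|>2\varepsilon)\le4\varepsilon$. Since $\varepsilon$ and $t$ are arbitrary, the claim follows.
\end{proof}

Applied to a constant sequence, the lemma shows that whether an adapted process $X$ on an $L$-basis is a realization depends only on the law of $(X,L)$.

\subsection{The quantile process}

\begin{lemma}\label{lem:rep}
Let $X\sim\mu\in\cI$ be defined on a basis $\G$ in which $\F^X$ is immersed. Then $\G$ is immersed in an $L$-basis, on an extension of the probability space, on which $X$ is a realization of $\mu$.
\end{lemma}

\begin{proof}
Write $(B,\sigma,q,K)=\theta^\mu(X)$. Let $S_k:=t_k$ for $k\le N$, and let $S_i$, $i>N$, be stopping times with disjoint graphs which exhaust the jumps of $X^\circ$. On a product extension take independent copies $W',\eta'$ of $W,\eta$ and independent uniform variables $V_i$. Enlarge $\G$ by $W'$ and $\eta'$ to $\G'$, and then by the processes $V_i\one_{[S_i,1]}$ to $\G''$. Both enlargements are immersions. For the second one, note that $\G''$ is contained in the initial enlargement of $\G'$ by the independent sequence $(V_i)$.

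The $\sigma$-field $\mathcal G''_{S_i-}$ is contained in the completion of $\mathcal G'_1\vee\sigma(V_j:j\ne i)$. So $V_i$ is independent of $\mathcal G''_{S_i-}\vee\sigma(X)$. For $\G''$-predictable $H\ge0$ this gives
\begin{equation}\label{eq:marks}
\E\sum_{i>N,\,S_i\le1}H_{S_i}(\Delta X_{S_i},V_i)=\E\int_0^1\!\!\int\!\!\int_0^1H_t(x,v)\,dv\,F_t(dx)\,dt.
\end{equation}
For $x>0$ let $\zeta_t(x,v):=(1+F_t((x,\infty))+vF_t(\{x\}))^{-1}$, and define $\zeta_t$ symmetrically for $x<0$. This is the randomized inverse of $q_t$: it pushes $F_t\otimes dv$ to $\one_{\{q_t\ne0\}}\kappa$, and $q_t(\zeta_t(x,v))=x$ almost everywhere. Define
\begin{align*}
W&:=(\one_{\{\sigma>0\}}\sigma^{-1})\cdot X^c+\one_{\{\sigma=0\}}\cdot W',\\
\eta&:=\sum_{i>N,\,S_i\le1}\delta_{(S_i,\,\zeta_{S_i}(\Delta X_{S_i},V_i))}+\one_{\{q=0\}}\eta',\\
U_k&:=K_k((-\infty,\Delta X_{t_k}))+V_kK_k(\{\Delta X_{t_k}\}).
\end{align*}
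Then $\langle W\rangle_t=t$, and $U_k$ is uniform given $\mathcal G''_{t_k-}$. Almost surely $\eta'$ has no point at any time $S_i$. By \eqref{eq:marks}, $\eta$ is thus an integer-valued random measure with compensator $m$. The process $L$ built from $(W,\eta,U)$ therefore has the deterministic characteristics of $\Lambda$. By \cite[Theorem II.4.15]{JS} it has law $\Lambda$ and its increments are independent of the past.

By construction $X^c=\sigma\cdot W$ and $\Delta X_{t_k}=q^{K_k}(U_k)$. By \eqref{eq:marks} the jumps of $X^\circ$ are the non-zero values of $q$ at the points of $\eta$. A purely discontinuous local martingale is determined by its jumps, so the canonical decomposition of $X$ reads $X=\Sigma(\theta^\mu(X))$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $X$ and $Y$ be realizations of $\mu,\nu\in\cI$ on two $L$-bases. Couple the laws of $(X,L)$ and $(Y,L)$ so that $X$ and $Y$ are conditionally independent given $L$. Then $(X,Y)$ is a Knothe--Rosenblatt coupling on $\F^{X,Y,L}$. For a suitable choice of $X$ and $Y$ it is bicausal.
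\end{lemma}

\begin{proof}
For bounded Borel $g$ we have
\begin{equation}\label{eq:glue}
\E[g(Y_{\cdot\wedge t})\mid X,L]=\E[g(Y_{\cdot\wedge t})\mid L]=\E[g(Y_{\cdot\wedge t})\mid L_{\cdot\wedge t}].
\end{equation}
Hence $Y_{\cdot\wedge t}$ and $(X,L)$ are conditionally independent given $(X,L)_{\cdot\wedge t}$. Taking right limits in $t$ shows that $\F^{X,L}$ is immersed in $\F^{X,Y,L}$. The same holds for $\F^{Y,L}$, and thus for $\F^L$. So we have an $L$-basis, on which $X$ and $Y$ are realizations by Lemma \ref{lem:closed}.

If $X$ and $Y$ are obtained by applying Lemma \ref{lem:rep} to their own filtrations, then $\F^X$ is immersed in $\F^{X,L}$ and $\F^Y$ in $\F^{Y,L}$. Both are then immersed in $\F^{X,Y}$.
\end{proof}

In particular $\AW_p\le\KR_p$, and likewise for all other costs considered here.

\begin{proof}[Proof of Lemma \ref{lem:Q}]
Realizations exist by Lemma \ref{lem:rep}. Let $\mu\in\cQ$ and couple any two realizations as in Lemma \ref{lem:glue}. They are equal and conditionally independent given $L$, so both conditional laws are the same Dirac measure $\delta_{Q^\mu(L)}$. By \eqref{eq:glue}, $Q^\mu(L)$ is $\F^L$-adapted. By Lemma \ref{lem:closed} it is a realization on every $L$-basis.
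\end{proof}

\section{Adapted Wasserstein convergence implies Knothe--Rosenblatt convergence}\label{sec:main}

The proof in \cite{BPP} is an induction over the time steps, which is not available here. We show instead that a cheap bicausal coupling forces the coefficients to be close. This yields a statement about laws which no longer involves the coupling, and which can therefore be applied to the Knothe--Rosenblatt coupling.

\begin{proposition}\label{prop:coeff}
Let $(Y^n,\bar Y^n)$ be bicausal couplings of $\mu_n,\mu\in\cI$ with $|Y^n-\bar Y^n|_*\to0$ in probability. Then $d(\theta^{\mu_n}(Y^n),\theta^\mu(\bar Y^n))\to0$ in probability.
\end{proposition}

\begin{proof}
All limits are in probability. We drop the index $n$ from the coefficients and mark those of $\bar Y^n$ by a bar. By bicausality they are also the coefficients in the joint filtration $\G$. Put $Y:=(Y^n)^\circ$ and $\bar Y:=(\bar Y^n)^\circ$. Then $\varepsilon_n:=|Y-\bar Y|_*\to0$.

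\emph{Kernels.} The conditional law of $(\Delta Y^n_{t_k},\Delta\bar Y^n_{t_k})$ given $\mathcal G_{t_k-}$ couples $K_k$ and $\bar K_k$. So their Wasserstein distance for the metric $|x-y|\wedge1$ has expectation at most $\|\Delta Y^n_{t_k}-\Delta\bar Y^n_{t_k}\|_0\to0$.

\emph{Volatilities.} The Kunita--Watanabe inequality gives $d\langle Y^c,\bar Y^c\rangle\le\sigma\bar\sigma\,dt$. Therefore
\begin{equation}\label{eq:KW}
\int_0^1(\sigma_t-\bar\sigma_t)^2\,dt\le\langle Y^c-\bar Y^c\rangle_1\le[Y-\bar Y]_1,
\end{equation}
and the right-hand side tends to $0$.

\emph{Jumps.} The jump compensators of $Y$ and $\bar Y$ are absolutely continuous in time. Hence that of $(Y,\bar Y)$ has the form $G_t(dx,dy)\,dt$, and almost everywhere the marginals of $G_t$ agree with $F_t$ and $\bar F_t$ off the origin. For $R\ge1$ consider
\[
A^R:=\sum_{s\le\cdot}\big(h_R(\Delta Y_s)-h_R(\Delta\bar Y_s)\big)^2.
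\]
Its jumps are at most $4R^2$ and $A_1^R\le\varepsilon_n^2$. By \eqref{eq:L3} its compensator satisfies $\hat A^R_1\to0$. If $|y|\le R-1$, then $|h(x-y)|\le|h_R(x)-h_R(y)|$. Lemma \ref{lem:J}(d) thus yields
\[
d(q,\bar q)^2\le\hat A^R_1+m(|\bar q|>R-1).
\]
The law of the last term does not depend on $n$, and this term tends to $0$ as $R\to\infty$. Hence $d(q,\bar q)\to0$.

\emph{Drifts.} We have
\[
B=Y-Y^c-M-\sum_{s\le\cdot}(\Delta Y_s-h(\Delta Y_s)),
\]
where $M$ is the purely discontinuous local martingale with jumps $h(\Delta Y)$, and likewise for $\bar B$. The differences of the first three terms tend to $0$ uniformly, by \eqref{eq:L1}, \eqref{eq:KW} and $\langle M-\bar M\rangle=\hat A^1$. On $\{\varepsilon_n\le1/2\}$ the two sums differ by at most $\varepsilon_n\,\#\{s:|\Delta\bar Y_s|>1/2\}$. This number of jumps is finite and its law does not depend on $n$. So $\sup_t|B_t-\bar B_t|\to0$.
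\end{proof}

The maps $f_n,f$ in the next statement are needed only for Corollary \ref{cor:costs}.

\begin{proposition}\label{prop:core}
Let $\mu\in\cQ$ and $\mu_n\in\cI$, and let $f_n,f$ be Borel maps from $D$ to a Polish space. Assume that
\[
(\ev,\theta^{\mu_n},f_n)_\#\mu_n\to(\ev,\theta^\mu,f)_\#\mu\quad\text{weakly}.
\]
Let $X^n$ be any realization of $\mu_n$, and let $Q:=Q^\mu(L)$ on the same basis. Then $|X^n-Q|_*\to0$ and $d(f_n(X^n),f(Q))\to0$ in probability.
\end{proposition}

\begin{proof}
It suffices to find, in any subsequence, a further one along which the claim holds. By tightness we may thus assume that
\[
\big(\ev(X^n),\theta^{\mu_n}(X^n),f_n(X^n),L\big)
\]
converges in law. The hypothesis identifies the joint law of the first three components of the limit. So the limit has the form $(\ev(X),\theta^\mu(X),f(X),L)$ with $X\sim\mu$. This step requires no continuity of $\theta^\mu$.

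By Lemma \ref{lem:weak}(b), $\F^{X,L}$ defines an $L$-basis, and $\theta^\mu(X)$ is predictable on it. By Lemma \ref{lem:closed}, $X$ is a realization of $\mu$. Since $\mu\in\cQ$, we get $X=Q^\mu(L)$. The whole limit is therefore a Borel function of $L$, and Lemma \ref{lem:weak}(a) gives
\[
d(\theta^{\mu_n}(X^n),\theta^\mu(Q))+d(f_n(X^n),f(Q))\to0\quad\text{in probability}.
\]
As $X^n=\Sigma(\theta^{\mu_n}(X^n))$ and $Q=\Sigma(\theta^\mu(Q))$, Lemma \ref{lem:cont} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) implies (ii) by Lemma \ref{lem:glue}.

Assume (ii) and choose bicausal couplings whose costs tend to $0$. Proposition \ref{prop:coeff} gives the weak convergence in (iii). The moments converge by the triangle inequality for $|\cdot|_*$.

Assume (iii). Choose Knothe--Rosenblatt couplings $(X^n,Q)$ whose costs are within $1/n$ of $\KR_p(\mu_n,\mu)$. By Proposition \ref{prop:core}, $|X^n-Q|_*\to0$ in probability. This is (i) for $p=0$. For $p\ge1$, the variables $|X^n|_*^p$ converge to $|Q|_*^p$ in law and their means converge. They are therefore uniformly integrable. So are the variables $|X^n-Q|_*^p$, and (i) follows.
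\end{proof}

\section{The distance to the noise determines convergence}\label{sec:scalar}

We first characterize realizations as minimizers. It is essential that $\F^X$ is not assumed to be immersed, since this property can be lost in weak limits.

\begin{proposition}\label{prop:var}
Let $\mu\in\cI_\cH$. Let $X\sim\mu$ be adapted on an $L$-basis, with $\|X\|_\cH<\infty$ on that basis. Then $\|X-L\|_\cH^2\ge\cE(\mu)$, with equality if and only if $X$ is a realization of $\mu$.
\end{proposition}

\begin{proof}
Let $a,\sigma,F,q,K_k$ be the quantities associated with $\mu$, evaluated at $X$. They are predictable for $\F^X$, hence for $\G$. Being a realization means that
\begin{equation}\label{eq:real}
X^\circ=\int_0^\cdot a_t\,dt+\sigma\cdot W+q*\tilde\eta,\qquad\Delta X_{t_k}=q^{K_k}(U_k).
\end{equation}
In this case $\|X-L\|_\cH^2=\cE(\mu)$ by It\^o's isometry.

In general let $X^\circ=\int_0^\cdot\bar a_t\,dt+M$ be the decomposition in $\G$. For bounded simple $\F^X$-predictable $H$,
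\[
\E\int H\bar a\,dt=\E\int H\,dX^\circ=\E\int Ha\,dt.
\]
By density the outer equality holds for $H=a$. Moreover $\E[X]_1$ depends only on $\mu$. Expanding the squares, we find
\begin{equation}\label{eq:deficit}
\|X-L\|^2_\cH-\cE(\mu)=\E\int_0^1(\bar a_t-a_t)^2\,dt+2\Big(\delta^c+\delta^d+\sum_k\delta_k\Big),
\end{equation}
where
\begin{align*}
\delta^c&:=\E\int_0^1\sigma_t\,dt-\E\langle M^c,W\rangle_1,\\
\delta^d&:=\E\int zq_t(z)\,dm-\E\sum_t\Delta X_t^\circ\,\Delta L_t^\circ,\\
\delta_k&:=\E\int_0^1uq^{K_k}(u)\,du-\E[\Delta X_{t_k}U_k].
\end{align*}
We show that these terms are non-negative and determine when they vanish.

\emph{The term $\delta^c$.} The bracket $\langle M^c\rangle$ is the continuous part of $[X]$, so it equals $\int_0^\cdot\sigma_t^2\,dt$. Hence $d\langle M^c,W\rangle=r\,dt$ with $|r|\le\sigma$, and $\delta^c\ge0$. If $\delta^c=0$, then $r=\sigma$. In that case $\langle M^c-\sigma\cdot W\rangle=0$, that is, $M^c=\sigma\cdot W$.

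\emph{The term $\delta^d$.} We may assume that $q_t\in L_2(\kappa)$ everywhere. Consider the predictable convex functions
\[
\varphi_t(z):=\int_0^zq_t(y)\,dy,\qquad\varphi_t^*(x):=\sup_{|z|\le1}\,(xz-\varphi_t(z)).
\]
They are finite, non-negative and vanish at $0$. For $|z|<1$ we have $xz\le\varphi_t(z)+\varphi_t^*(x)$, with equality if and only if $x\in[q_t(z-),q_t(z+)]$. We compensate the jumps of $L^\circ$ in $\G$ and those of $X^\circ$ in $\F^X$. This gives
\[
\E\sum_t\varphi_t(\Delta L^\circ_t)=\E\int\varphi_t(z)\,dm,\qquad\E\sum_t\varphi_t^*(\Delta X^\circ_t)=\E\int\varphi_t^*(q_t(z))\,dm.
\]
The right-hand sides add up to $\E\int zq_t(z)\,dm<\infty$. Therefore
\[
\delta^d=\E\sum_t\big(\varphi_t(\Delta L_t^\circ)+\varphi_t^*(\Delta X_t^\circ)-\Delta X_t^\circ\,\Delta L_t^\circ\big)\ge0.
\]

Suppose that $\delta^d=0$. Then almost surely every summand vanishes. Where $\Delta L^\circ_t=0$, this forces $\Delta X^\circ_t=0$, since $q_t(0\pm)=0$. The set of $(t,z)$ such that $q_t$ is discontinuous at $z$ is predictable and $m$-null, so almost surely it contains no point of $\eta$. Hence $\Delta X_t^\circ=q_t(z)$ at all points $(t,z)$ of $\eta$. The purely discontinuous martingales $M-M^c$ and $q*\tilde\eta$ thus have the same jumps, and they coincide.

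\emph{The terms $\delta_k$.} Let $\varphi(u):=\int_0^uq^{K_k}(v)\,dv$ and $\varphi^*(x):=\sup_{0\le u\le1}(xu-\varphi(u))$. The variables $\varphi(U_k)$ and $\varphi^*(\Delta X_{t_k})$ are integrable. Since $U_k$ is independent of $K_k$, and $\Delta X_{t_k}$ has conditional law $K_k$ given $\mathcal F^X_{t_k-}$, we obtain in the same way
\[
\delta_k=\E[\varphi(U_k)+\varphi^*(\Delta X_{t_k})-\Delta X_{t_k}U_k]\ge0.
\]
Equality forces $\Delta X_{t_k}=q^{K_k}(U_k)$.

So \eqref{eq:deficit} is non-negative, and if it vanishes then \eqref{eq:real} holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scalar}]
A bicausal coupling of $\mu\in\cI_\cH$ and $\Lambda$ defines an $L$-basis. Hence $\AW_\cH^2(\mu,\Lambda)\ge\cE(\mu)$ by Proposition \ref{prop:var}. Lemma \ref{lem:rep} with $\G=\F^X$ provides a bicausal coupling which attains this bound.

(i) implies (ii) by Lemma \ref{lem:glue}.

Assume (ii), and take bicausal couplings $(Y^n,\bar Y^n)$ of $\mu_n,\mu$ with $\|Y^n-\bar Y^n\|_\cH\to0$. Then $\ev_\#\mu_n\to\ev_\#\mu$. By Lemma \ref{lem:rep} we can extend the joint basis so that $\bar Y^n$ is a realization of $\mu$. This does not change the decompositions of $Y^n$ and $\bar Y^n$. Proposition \ref{prop:var} gives
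\[
\cE(\mu_n)^{1/2}\le\|Y^n-L\|_\cH\le\|Y^n-\bar Y^n\|_\cH+\cE(\mu)^{1/2},
\]
which proves (iii).

Assume (iii). Let $X^n$ be arbitrary realizations of $\mu_n$ and $Q:=Q^\mu(L)$. It suffices to show that $\|X^n-Q\|_\cH\to0$ along a subsequence of any given subsequence. Write $(X^n)^\circ=A^n+M^n$ for the decomposition \eqref{eq:real} into drift and martingale, and put
\[
V^n:=\big(\dot A^n,\ M^n_1-L_1^\circ,\ (\Delta X^n_{t_k}-U_k)_k\big)\in L_2[0,1]\times\R^{1+N}.
\]
Then $\E|V^n|^2=\cE(\mu_n)$ is bounded. In particular the $A^n$ are tight in $C[0,1]$. Along a subsequence, $(\ev(X^n),A^n,L)\to(\ev(X),A,L)$ in law, with $X\sim\mu$.

By Lemma \ref{lem:weak}(b), $\F^{X,A,L}$ defines an $L$-basis. Let $M:=X^\circ-A$. Let $s<t$ be rational, and let $g$ be a bounded continuous function of finitely many values of $(X^n,A^n,L)$ at rational times up to $s$. The identity $\E[(M^n_t-M^n_s)g]=0$ passes to the limit, because the $M^n$ are bounded in $L_2$. By right-continuity, $M$ is a square integrable martingale.

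Define $V$ from $(X,A,L)$ in the same way as $V^n$. The functional $\int_0^1\dot A_t^2\,dt$, set to $\infty$ for paths which are not absolutely continuous, is lower semicontinuous on $C[0,1]$. Hence
\[
\|X-L\|_\cH^2=\E|V|^2\le\liminf_n\cE(\mu_n)\le\cE(\mu).
\]
By Proposition \ref{prop:var}, $X$ is a realization, so $X=Q^\mu(L)$. By uniqueness of the decomposition, $A$ is its drift. Thus $V=v(L)$ for a Borel map $v$, and $\E|v(L)|^2=\cE(\mu)$.

Let $w$ be a Borel map with finitely many values in $C^1[0,1]\times\R^{1+N}$. By integration by parts and Lemma \ref{lem:weak}(a), $\langle V^n,w(L)\rangle\to\langle v(L),w(L)\rangle$ in law. The expectations converge as well, by the $L_2$-bound. Approximating $v$ in $L_2(\Lambda)$ by such maps gives $\E\langle V^n,v(L)\rangle\to\cE(\mu)$. Finally,
\[
\|X^n-Q\|_\cH^2=\E|V^n-v(L)|^2=\cE(\mu_n)-2\,\E\langle V^n,v(L)\rangle+\cE(\mu),
\]
and by (iii) the upper limit of the right-hand side is at most $0$.
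\end{proof}

\section{Other costs and counterexamples}\label{sec:costs}

\subsection{The uniform cost and the semimartingale cost}

\begin{proof}[Proof of Corollary \ref{cor:costs}]
Denote the cost by $c$. Again (i) implies (ii) by Lemma \ref{lem:glue}. Conversely, let $(Y^n,\bar Y^n)$ be bicausal couplings of $\mu_n,\mu$ with $\|c(Y^n,\bar Y^n)\|_p\to0$, and let $(X^n,Q)$ be Knothe--Rosenblatt couplings. The variable $c(X^n,0)$ has the law of $c(Y^n,0)\le c(Y^n,\bar Y^n)+c(\bar Y^n,0)$. For $p\ge1$ its $p$-th powers are thus uniformly integrable. It remains to show that $c(X^n,Q)\to0$ in probability.

In case (b), \eqref{eq:L1} gives $|Y^n-\bar Y^n|_*\to0$ in probability. By Proposition \ref{prop:coeff}, the hypothesis of Proposition \ref{prop:core} holds for the $L_1[0,1]$-valued maps $f_n=\dot B^{\mu_n}$ and $f=\dot B^\mu$. Its conclusion is the claim.

In case (a), by Theorem \ref{thm:main} for $p=0$, it suffices to show that $[Z^n]_1\to0$ in probability, where $Z^n:=(Y^n-\bar Y^n)^\circ$. With probability tending to $1$, $Z^n$ coincides with
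\[
\check Z^n:=Z^n-\sum_{s\le\cdot}(\Delta Z^n_s-h(\Delta Z^n_s)),
\]
whose jumps are bounded by $1$. In the notation of the proof of Proposition \ref{prop:coeff}, $\check Z^n$ is the sum of a local martingale and
\[
C^n:=B-\bar B+\int_0^\cdot\!\!\int\big(h(x-y)-h(x)+h(y)\big)\,G_t(dx,dy)\,dt.
\]
The integrand is bounded in absolute value by $3(\one_{\{|y|>1/2\}}+\one_{\{|x-y|>1/2\}})$. The integral of the first indicator has a fixed law, and that of the second tends to $0$ by \eqref{eq:L3}. So the total variations $\mathrm{Var}(C^n)$ are bounded in probability.

Let $S$ be the first time at which $|\check Z^n|$ exceeds $\varepsilon$ or the variation of $C^n$ reaches $R$, and $S:=1$ if there is none. Up to time $S$ the martingale part is bounded, and It\^o's formula gives
\[
\E[\check Z^n]_S\le\E(\check Z^n_S)^2+2\varepsilon R.
\]
The variables $\check Z^n_S$ are bounded by $1+\varepsilon$ and tend to $0$ in probability. Hence, for $\delta>0$,
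\[
\limsup_n\PP([Z^n]_1>\delta)\le2\varepsilon R/\delta+\sup_n\PP(\mathrm{Var}(C^n)\ge R).
\]
Let $\varepsilon\to0$ and then $R\to\infty$.
\end{proof}

\subsection{On the assumptions}

\begin{example}\label{ex:extension}
Let $I_t:=\int_0^tW_s\,ds$ and $\mu:=\mathrm{Law}(I)$. Both $I$ and $-I$ are realizations, so $\mu\notin\cQ$. For $\varepsilon>0$ let $\mu_\varepsilon^\pm$ be the law of $X^\pm:=\varepsilon W\pm I$. Solving this linear Volterra equation expresses $W$ as a bounded linear non-anticipative functional of $X^\pm$. So $X^\pm$ solves a Lipschitz equation, and $\mu_\varepsilon^\pm\in\cQ$ with quantile process $X^\pm$.

The couplings $(X^\pm,\pm I)$ are bicausal, because all these processes generate $\F^W$. Hence $\AW_p(\mu^\pm_\varepsilon,\mu)\to0$ as $\varepsilon\to0$. However,
\[
\KR_p(\mu_\varepsilon^+,\mu_\varepsilon^-)=\|2\sup\nolimits_t|I_t|\,\|_p>0
\]
does not depend on $\varepsilon$. No metric extending $\KR_p$ can make both families converge to $\mu$.
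\end{example}

There are also non-degenerate laws outside $\cQ$. Tsirelson's equation \cite{Ts} has $\sigma=1$, a bounded drift and no strong solution.

\begin{example}\label{ex:bracket}
Let $O^n_t:=W_t-n\int_0^te^{-n(t-s)}W_s\,ds$ and $X^n:=2O^n-W$. Then
\[
dX^n=-2nO^n\,dt+dW,\qquad dO^n=nO^n\,dt+dX^n.
\]
By the second equation, $O^n$ is a bounded linear non-anticipative functional of $X^n$. So $X^n$ is a quantile process, and it generates $\F^W$. Moreover $\sup_t|O^n_t|$ is dominated by $2\sup_t|W_t|$ and tends to $0$.

The uniform cost of the bicausal coupling $(X^n,-W)$ therefore tends to $0$. That of the Knothe--Rosenblatt coupling $(X^n,W)$ tends to $\|2\sup_t|W_t|\,\|_p$. Without a bound on the drifts, Corollary \ref{cor:costs}(a) thus fails even at Wiener measure.
\end{example}

\begin{example}\label{ex:weak}
Let $\sigma^n$ take the values $0$ and $\sqrt2$ alternately on intervals of length $1/(2n)$. The laws of $\sigma^n\cdot W$ belong to $\cQ$ and converge weakly to Wiener measure, and their terminal variance is $1$. By \eqref{eq:KW}, every bicausal coupling $(X,Y)$ with Wiener measure satisfies $[X-Y]_1\ge2-\sqrt2$. So $\cE$ cannot be replaced by the second moment in Theorem \ref{thm:scalar}.
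\end{example}

\appendix
\section{Continuous processes in several dimensions}

Theorem \ref{thm:main} also holds for continuous $\R^d$-valued semimartingales with $d\langle X\rangle=c\,dt$. Here $L=W$ is a $d$-dimensional Brownian motion, $\theta=(B,\sigma)$ with $\sigma=\sqrt c$ the positive semidefinite root, and $|\cdot|_*$ is defined with the trace of the quadratic variation. In the absence of jumps, the dimension enters the proof in two places only.

In Lemma \ref{lem:rep}, put $W:=\sigma^+\cdot X^c+(\mathrm{Id}-\sigma^+\sigma)\cdot W'$, where $\sigma^+$ is the pseudo-inverse.

For \eqref{eq:KW}, factorize the density of the joint bracket of $(Y,\bar Y)$. This gives $d\times2d$ matrices $S,\bar S$ with $c=SS^\top$, $\bar c=\bar S\bar S^\top$ and $\operatorname{tr}[Y-\bar Y]_1=\int_0^1\|S_t-\bar S_t\|^2dt$, in the Hilbert--Schmidt norm. The inequality of Araki and Yamagami \cite{AY},
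\[
\big\|(SS^\top)^{1/2}-(\bar S\bar S^\top)^{1/2}\big\|^2\le2\|S-\bar S\|^2,
\]
then yields \eqref{eq:KW} with an additional factor $2$.

\end{document}
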